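# ON THE ASYMPTOTIC INFORMATION BOUND OVER ARBITRARY TANGENT CONES

Claude

*Autonomous unpublished manuscript*

We determine the tangent cones, of finite or infinite dimension, over which the local asymptotic minimax bound for a smooth functional in an i.i.d. model is valid. For a $k$-dimensional efficient influence function with nonsingular covariance matrix, the cone is assigned a possibly fractional dimension $d\le k$ in the directions of this function. The standardized minimax quadratic risk is at least $d$. For a bowl-shaped loss that is not constant along any direction, is continuous at zero and satisfies a moment condition, the usual bound holds if and only if $d=k$. As an application, we find exactly when two standard estimators are minimax in mixture models that allow more components than the true distribution has.

*Key words and phrases.* Local asymptotic minimax risk, nonconvex tangent cone, convolution theorem, Assouad dimension, finite mixture.

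## 1. Introduction

The local asymptotic minimax (LAM) theorem of Hájek (1972) and Le Cam (1972) bounds the maximal risk of an estimator sequence near a fixed distribution from below by the risk of a normal law. Koshevnik and Levit (1976) and Begun, Hall, Huang and Wellner (1983) carried it over to infinite-dimensional models. Van der Vaart (1989) proved that a convex tangent cone suffices; see also van der Vaart (1998), Theorem 25.21. He gave a nonconvex cone for which the bound fails, and noted the difficulty of treating other shapes. Such shapes occur at singular points of models, for instance under rank constraints or in mixtures with too many components.

For restricted Euclidean parameter spaces, Marchand and Strawderman (2012) show that the unrestricted minimax risk persists if suitable translates of the parameter set increase to the whole space. Janssen and Ostrovski (2013) obtain convolution theorems for regular estimators on sparse parameter sets under a completeness condition. These conditions are sufficient ones. Chen and Santos (2018) relate the existence of more efficient estimators in regular models to the existence of specification tests.

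Here we assume nothing about the shape of the cone. We measure its dimension along a subspace by how well a specification test can detect large shifts in that subspace. This dimension is a lower bound for the standardized quadratic risk. Under mild conditions on the loss, full dimension is necessary and sufficient for the LAM bound. Convex cones always have full dimension, so van der Vaart's theorem is a special case. For a large class of cones the dimension is given by a geometric formula, which in the parametric case reduces to the Assouad dimension.

The idea of obtaining an estimation bound from a dimension, by integrating over noise levels, is taken from Wu and Verdú (2011), who bound the information dimension of a fixed distribution by its upper MMSE dimension. Our argument has to accommodate an arbitrary set of nuisance directions, and must produce a single test for the whole cone.

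Section 2 states the results, Section 3 applies them to mixtures, and Section 4 contains the proofs. We write $N_{0,J}$ for the centered normal law with covariance matrix $J$. All priors are finitely supported.

## 2. Main results

Let $X_1,\dots,X_n$ be a sample from a member of a model $\mathscr P$, and fix $P\in\mathscr P$. Consider a collection of paths $t\mapsto P_t$ in $\mathscr P$ with

$$\int\Big[t^{-1}(dP_t^{1/2}-dP^{1/2})-\tfrac12 g\,dP^{1/2}\Big]^2\to0,\qquad t\downarrow0. \tag{2.1}$$

We assume that their scores $g$ form a cone $T(P)$, that is, a set closed under multiplication by nonnegative numbers. Let $H\subset L_2(P)$ be its closed linear span. The functional $\kappa:\mathscr P\to\mathbb R^k$ is assumed differentiable: for some $\tilde\kappa\in H^k$ and every path,

$$t^{-1}\big(\kappa(P_t)-\kappa(P)\big)\to Dg,\qquad\text{where } Dh=\int\tilde\kappa h\,dP. \tag{2.2}$$

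Put $J=\int\tilde\kappa\tilde\kappa'\,dP$, and let $K$ be the span of the coordinates of $\tilde\kappa$. The orthogonal projection onto a subspace $S$ is denoted by $\Pi_S$.

As in van der Vaart (1989), an estimator sequence $\{T_n\}$ is required to have local limit laws, which may depend on the score:

$$\mathscr L_{P_{1/\sqrt n}}\Big(\sqrt n\big(T_n-\kappa(P_{1/\sqrt n})\big)\Big)\to L_g,\qquad g\in T(P). \tag{2.3}$$

A *loss* is a function $l:\mathbb R^k\to[0,\infty)$ with $l(0)=0$ and $l(x)=l(-x)$ whose sets $\{l\le c\}$ are closed and convex. The LAM risk is

$$R(l)=\inf_{\{T_n\}}\ \sup_{g\in T(P)}\int l\,dL_g. \tag{2.4}$$

A sequence attaining the infimum is called LAM. The sequence $\kappa(P)+n^{-1}\sum\tilde\kappa(X_j)$ shows that $R(l)\le\int l\,dN_{0,J}$. We say that *the information bound holds* if there is equality. By lower semicontinuity of $l$, lower bounds for the supremum in (2.4) are also lower bounds for the usual limit inferior of maximal risks over finite sets of paths.

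The dimension is defined in the limit experiment. Let $(e_i)$ be an orthonormal basis of $H$. Under $Q_h$, $h\in H$, let $V$ have independent coordinates $V_i\sim N(\langle h,e_i\rangle,1)$, and put $V(f)=\sum\langle f,e_i\rangle V_i$. The choice of basis is immaterial. For a finite-dimensional subspace $F$, the component $V_F$ is normal with mean $\Pi_Fh$ and identity covariance.

By a *test* we mean a measurable function $\varphi(V)\in[0,1]$ with $E_g\varphi\ge\frac12$ for all $g\in T(P)$. Thus $\varphi$ is the probability of *accepting* the hypothesis $h\in T(P)$. For a subspace $S\subset H$ of finite dimension $m\geq 1$, let $B_r=\{u\in S:\|u\|\le r\}$ and define

$$v(r)=\inf_\varphi\ \sup_{h\in H}\int_{B_r}E_{h+u}\varphi\,du,\qquad d(S)=\limsup_{r\to\infty}\frac{\log v(r)}{\log r}. \tag{2.5}$$

We call $d(S)$ the *dimension of $T(P)$ along $S$*, and set $d(\{0\})=0$. The integral in (2.5) is the expected volume of the set of shifts $u\in B_r$ for which $V+u$ is accepted. Theorem 2.4 below shows how to compute $d(S)$.

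**THEOREM 2.1 (Dimension bound).** *Let $T(P)$ be any cone, let (2.2) and (2.3) hold, and let $J$ be nonsingular. Then*

$$\sup_{g\in T(P)}\int x'J^{-1}x\,dL_g\ \ge\ d(K).$$

For other losses we use a convolution statement about averages of the $L_g$. Let $\|\cdot\|_{BL}$ be the norm dual to the functions that are bounded by 1 and 1-Lipschitz. Put $J_S=D\Pi_SD^*$, the covariance matrix of the projection of $\tilde\kappa$ onto $S$.

**THEOREM 2.2 (Generalized convolution theorem).** *Let $T(P)$ be any cone and let (2.2) hold. For every $\alpha>0$ there is an $\varepsilon>0$, depending only on $\alpha$, $m$ and $J$, with the following property. If $\dim S=m$ and $d(S)>m-\varepsilon$, then there is a prior $\pi$ on $T(P)$ such that every sequence satisfying (2.3) has*

$$\Big\|\int L_g\,d\pi(g)-N_{0,J_S}*M\Big\|_{BL}\le\alpha$$

*for some probability measure $M$. If $d(S)=m$, then $R(l)\ge\int l\,dN_{0,J_S}$ for every loss $l$.*

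A loss may ignore some directions. The set $\{u\in K:l(tDu)=0\text{ for all }t\in\mathbb R\}$ is a subspace; let $K_l$ be its orthogonal complement in $K$. If $l$ does not vanish on a whole line, then $K_l=K$.

**THEOREM 2.3 (LAM theorem).** *Let $T(P)$ be any cone and let (2.2) hold. Let $l$ be a loss such that*

$$l\text{ is continuous at }0,\qquad \int l(cx)\,dN_{0,J}(x)<\infty\ \text{ for some }c>1. \tag{2.6}$$

*Then*

$$R(l)=\int l\,dN_{0,J}\quad\text{if and only if}\quad d(K_l)=\dim K_l.$$

*The "if" part does not require (2.6).*

In particular, among losses satisfying (2.6), validity of the bound depends only on $K_l$. When $k=1$, the bound holds either for all such nonzero losses or for none. When it fails, we construct an estimator sequence whose asymptotic risk is below $\int l\,dN_{0,J}$ by a fixed amount, uniformly over the cone. This sequence depends on $P$ and $l$. We do not determine the exact value of $R(l)$ in that case.

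The proofs do not use that $T(P)$ spans $H$. Hence (2.4), (2.5) and the three theorems also apply to any subcone, with $H$, $K$ and $J$ unchanged.

The geometric counterpart of (2.5) is

$$v_0(r)=\sup_{h\in H}\operatorname{vol}\{u\in B_r:\operatorname{dist}(h+u,T(P))\le1\},\qquad d_0(S)=\limsup_{r\to\infty}\frac{\log v_0(r)}{\log r}.$$

**THEOREM 2.4.** *Let $T(P)$ be a cone and let $\dim S=m$.*

(i) *We have $0\le d_0(S)\le d(S)\le m$. If $T(P)$ is convex, then $d_0(S)=m$.*

(ii) *If $T(P)$ is a finite union of cones, then $d(S)$ is the largest of their dimensions along $S$.*

(iii) *Suppose that $T(P)$ is a finite union of sets $A+C$, where each $A$ is a cone in a finite-dimensional subspace and each $C$ is a convex cone. Then $d(S)=d_0(S)$.*

(iv) *Let $\Lambda$ be a continuous linear map from $H$ into a Euclidean space. If $\Lambda u$ lies outside the closure of $\Lambda T(P)-\Lambda T(P)$ for every nonzero $u\in S$, then $d(S)=0$.*

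Part (i) recovers the LAM theorem for convex cones. By (ii), for a loss satisfying (2.6), the information bound holds over a finite union of cones only if it already holds over one of them. Part (iii) covers an arbitrary parametric cone combined with a convex cone of nuisance scores.

**EXAMPLE.** Let $H=K$ have dimension $k$. Then $v_0(r)$ is comparable to the largest number of unit balls needed to cover the part of $T(P)$ in a ball of radius $r$. By homogeneity, $d(K)=d_0(K)$ is the Assouad dimension of the cone [see Fraser (2020)]. So the standardized quadratic LAM risk is at least this dimension.

For the planar cone whose angles form the middle-third Cantor set, this risk lies in $[1+\log2/\log3,\,2)$. For the union of the rays at angles $1,\frac12,\frac13,\dots$, it equals 2, because the rays are about one unit apart near the point with polar coordinates $(n^2,1/n)$.

The right side of Theorem 2.1 cannot be multiplied by a constant larger than 1, even if only cones with $d(K)<k$ are considered. For $k\ge2$, the cone $\{(x,\varepsilon\|x\|):x\in\mathbb R^{k-1}\}$ has dimension $k-1$. Substituting the observation for $x$ gives risk at most $(1+\varepsilon^2)(k-1)$.

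**EXAMPLE.** In general $d$ cannot be replaced by $d_0$. Let $k=1$, let $\tilde\kappa,e_1,e_2,\dots$ be orthonormal, and let $T(P)$ consist of the rays through the points $\tilde\kappa+e_i$. If $h+u\tilde\kappa$ is within distance 1 of the cone, then $\langle h,\tilde\kappa\rangle+u$ is within a fixed distance of $\|h-\Pi_Kh\|$. Thus $d_0(K)=0$.

On the other hand, a test can be approximated in $L_2(Q_0)$ by functions of finitely many coordinates. Therefore $E_{t\tilde\kappa}\varphi=\lim_iE_{t(\tilde\kappa+e_i)}\varphi\ge\frac12$ for $t\ge0$, and $d(K)=1$. The bound $N_{0,1}$ holds, although the convex subcones yield only $N_{0,1/2}$.

## 3. Mixtures

Van der Vaart (1989) showed that the natural estimators in the following two models are LAM when the mixing distribution is unrestricted. We now allow at most $s$ support points, and suppose that the true mixing distribution $\eta$ has exactly $s_0<s$. Let $T(P)$ be the cone of all scores of paths (2.1) in the restricted model.

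In both models the restriction leaves $\tilde\kappa$ unchanged. The natural estimators therefore still have the smallest asymptotic variance among regular estimators, by Theorem 2.5 of van der Vaart (1989). Whether they are LAM depends on $s$ and $s_0$. Throughout this section $l$ is a nonzero loss on $\mathbb R$ satisfying (2.6).

First consider Poisson mixtures, $p_\eta(x)=\int e^{-z}z^x/x!\,d\eta(z)$, with $\eta$ on $(0,\infty)$.

**THEOREM 3.1.** *Let $a\ge0$ be an integer and $s_0<s$. The empirical frequency $n^{-1}\sum1\{X_j=a\}$ is LAM for $p_\eta(a)$ if and only if $a<2(s-s_0)$.*

For $s-s_0\le a<2(s-s_0)$, the proof shows that this bound cannot be obtained from convex subcones.

Next let $(X,Y)$, given $z$, be a pair of independent $N(z,\theta)$ variables, where $z$ has distribution $\eta$ on $\mathbb R$ and $\theta>0$.

**THEOREM 3.2.** *Let $s_0<s$. The estimator $(2n)^{-1}\sum(X_j-Y_j)^2$ is LAM for $\theta$ if and only if $s\ge2s_0$.*

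The proofs use moment matrices in the manner of Lindsay (1989). The perturbations of moments in the proof of Theorem 3.1 are of the kind used by Heinrich and Kahn (2018) to obtain rates for the mixing distribution.

## 4. Proofs

We use Theorem 2.1 of van der Vaart (1989) in the following form. Let (2.3) hold, and let $F\subset H$ be a finite-dimensional subspace containing a finite set $G\subset T(P)$. Then there is a randomized estimator $\hat\kappa$ based on $V_F$ such that

$$L_g=\mathscr L_g(\hat\kappa-Dg),\qquad g\in G. \tag{4.1}$$

Write $N_F(t)$ for the centered normal law on $F$ with covariance $tI$. For a prior $\pi$, take a finite-dimensional $F$ containing $S$ and the support of $\pi$, and let $\pi_t$ be the density of $\pi*N_F(t)$. Put

$$I_S(\pi)=\int\|\nabla_S\log\pi_1\|^2\pi_1,\qquad \delta(S)=\inf I_S(\pi),$$

where $\nabla_S$ is the gradient along $S$ and the infimum is over priors on $T(P)$. The value $I_S(\pi)$ does not depend on $F$. The prior at zero shows that $\delta(S)\le m$.

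**LEMMA 4.1.** $d(S)\le m-\delta(S)$.

**PROOF.** Write $\delta=\delta(S)$. Fix $r\ge2$, a prior $\pi$ on $T(P)$ and a prior $\pi'$ on $H$. Let $F$ contain $S$ and both supports, and let $q_t$ be the density of

$$\tfrac12(\pi+\pi')*N_S(r^2)*N_F(t).$$

Let $\rho$ be any prior on $T(P)\cap F$. Both $\rho_t$ and $q_t$ solve the heat equation, so their Kullback–Leibler divergence satisfies

$$-\frac d{dt}\mathrm{KL}(\rho_t,q_t)=\frac12\int\|\nabla\log(\rho_t/q_t)\|^2\rho_t \tag{4.2}$$

[cf. Verdú (2010)]. The integrations by parts here and below are justified because the densities are finite normal mixtures, whose logarithms have polynomially bounded derivatives.

Since $T(P)$ is a cone, rescaling gives $\int\|\nabla_S\log\rho_t\|^2\rho_t\ge\delta/t$. The function $\log q_t(x)+\|\Pi_Sx\|^2/(2r^2+2t)$ is convex along $S$, so the Laplacian along $S$ satisfies $\Delta_S\log q_t\ge-m/r^2$. Keeping only the gradient along $S$ and expanding the square, we find that the integral in (4.2) is at least

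$$\frac\delta t+2\int\rho_t\,\Delta_S\log q_t\ \ge\ \frac\delta t-\frac{2m}{r^2}.$$

Integration from $t$ to $r^2$ yields

$$\mathrm{KL}(\rho_t,q_t)\ge\delta\log r-2m,\qquad 1\le t\le2. \tag{4.3}$$

In the other direction, $q_1\ge\frac12\pi_1*N_S(r^2)$, and convolution does not increase the divergence. Hence

$$2\,\mathrm{KL}(\pi_1,q_1)\le c_r:=2\log2+m\log(1+r^2).$$

By (4.2) there is a $t\in[1,2]$ such that $\psi=\log(\pi_t/q_t)$ satisfies $\int\|\nabla\psi\|^2\pi_t\le c_r$. Fix this $t$. Let $g\sim\pi$ and $Z\sim N_F(t)$ be independent, and put $\mu(g)=E[\psi(g+Z)\mid g]$. The Gaussian Poincaré inequality, applied given $g$, shows that $E(\psi(g+Z)-\mu(g))^2\le2c_r$. Consequently

$$\Pr\big(\psi(g+Z)<\mu(g)-\sqrt{8c_r}\big)\le\tfrac14. \tag{4.4}$$

Put $b_0=\delta\log r-2m-\log4$. We claim that $\pi(\mu<b_0)<\frac14$. Otherwise the conditional prior $\rho=\pi(\,\cdot\mid\mu<b_0)$ has $\rho_t\le4\pi_t$, and so

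$$\mathrm{KL}(\rho_t,q_t)\le\log4+\int\mu\,d\rho<\delta\log r-2m,$$

contrary to (4.3). Together with (4.4), this shows that $\psi(g+Z)\ge b:=b_0-\sqrt{8c_r}$ with probability at least $\frac12$.

Let $\varphi(V)=\Pr(\psi(V_F+Z')\ge b\mid V)$, where $Z'\sim N_F(t-1)$ is independent of $V$. We have $\int_{\{\psi\ge b\}}q_t\le e^{-b}$, and the density of $N_S(r^2)$ on $B_r$ is at least a constant times $r^{-m}$. Therefore

$$\int E_g\varphi\,d\pi(g)\ge\tfrac12,\qquad \iint_{B_r}E_{h+u}\varphi\,du\,d\pi'(h)\le w(r):=C_mr^me^{-b}. \tag{4.5}$$

Here $C_m$ depends only on $m$. Thus $w(r)=r^{m-\delta}\exp(O(\sqrt{\log r}))$ does not depend on the priors.

It remains to make $\varphi$ independent of the priors. The functions $0\le\varphi\le1$ form a convex, weak-star compact subset of $L_\infty(Q_0)$. On this set the functionals

$$E_g\varphi-\tfrac12\quad(g\in T(P)),\qquad w(r)-\int_{B_r}E_{h+u}\varphi\,du\quad(h\in H)$$

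are affine and continuous. If finitely many of them could not be made nonnegative simultaneously, the separation theorem would give a nonnegative combination that is negative for every $\varphi$. Normalizing the two groups of weights to priors contradicts (4.5). By compactness, a single $\varphi$ makes all the functionals nonnegative. Hence $v(r)\le w(r)$. □

**PROOF OF THEOREM 2.1.** Let $\pi$ be a prior on $T(P)$, and let $F$ contain $K$ and its support. The map $D$ is an isometry from $K$ onto $\mathbb R^k$ with the norm $(x'J^{-1}x)^{1/2}$. By (4.1), the $\pi$-average of the risks is at least the Bayes risk for estimating $\Pi_Kg$ from $V_F$.

The error $Z=V_K-\Pi_Kg$ is standard normal, and $E(Z\mid V_F)=-\nabla_K\log\pi_1(V_F)$. So the Bayes risk equals $k-I_K(\pi)$, which is the identity of Brown (1971). Take the supremum over $\pi$ and apply Lemma 4.1. □

**PROOF OF THEOREM 2.2.** By Lemma 4.1 there is a prior $\pi$ with $I_S(\pi)<\varepsilon$. Put $G=S+K$, and let $F$ contain $G$ and the support of $\pi$. With $g\sim\pi$, let $\nu$ be the conditional law of $Z=V_G-\Pi_Gg$ given $V_F$. Its moment generating function is

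$$\hat\nu(a)=e^{\|a\|^2/2}\,\pi_1(V_F-a)/\pi_1(V_F),\qquad a\in G.$$

For $a\in S$ and $b\in G\ominus S$, it follows that

$$E\big|\hat\nu(a+b)-e^{\|a\|^2/2}\hat\nu(b)\big|=e^{\|a+b\|^2/2}\int|\pi_1(x-a)-\pi_1(x)|\,dx\le e^{\|a+b\|^2/2}\|a\|\sqrt\varepsilon. \tag{4.6}$$

Let $\nu^\circ$ be the product of $N_S(1)$ and the marginal of $\nu$ on $G\ominus S$. For $c\ge1$, the probability measures on $G$ with $\int e^{\|z\|^2/4}d\nu\le c$ form a weakly compact set. On this set $\hat\nu(a)$ and $\|\nu-\nu^\circ\|_{BL}$ are continuous in $\nu$. Moreover, $\nu=\nu^\circ$ whenever all the differences in (4.6) vanish. By compactness, given $\alpha'>0$, there are finitely many pairs $(a,b)$ for which the sum of the absolute differences is bounded away from zero on the subset where $\|\nu-\nu^\circ\|_{BL}\ge\alpha'$.

Since $E\int e^{\|z\|^2/4}d\nu\le2^{(m+k)/2}$, Markov's inequality and (4.6) give

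$$E\|\nu-\nu^\circ\|_{BL}\le\alpha'+2^{1+(m+k)/2}/c+C\sqrt\varepsilon,$$

where $C$ depends only on $\alpha'$, $c$, $m$ and $k$. Choosing $\alpha'$, $c$ and then $\varepsilon$ makes the right side at most $\alpha/(1\vee\|D\|)$. Note that $\|D\|^2=\|J\|$.

By (4.1), $\int L_g\,d\pi$ is the law of $(\hat\kappa-DV_G)+DZ$. The first term is a function of $V_F$ and the independent randomization. Replacing $\nu$ by $\nu^\circ$ therefore changes this law by at most $\alpha$, and turns it into one of the form $N_{0,J_S}*M$.

For the last assertion, put $l_j(x)=j\wedge\inf_y\max(l(y),j\|x-y\|)$. These functions are bounded by $j$, are $j$-Lipschitz and increase to $l$. They are losses, since for $0<c\le j$ the set $\{l_j<c\}$ is the sum of $\{l<c\}$ and a ball. Anderson's lemma gives $R(l)\ge\int l_j\,dN_{0,J_S}-j\alpha$. Let $\alpha\to0$ and then $j\to\infty$. □

Two further lemmas are needed for the converse in Theorem 2.3.

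**LEMMA 4.2.** *For every bounded measurable $\xi(V)\in\mathbb R^k$, there is a sequence satisfying (2.3) with $L_g=\mathscr L_g(V(\tilde\kappa)+\xi(V)-Dg)$ for all $g\in T(P)$.*

**PROOF.** Choose bounded continuous functions $\xi_j$ of finitely many coordinates of $V$ with $E_0\|\xi_j-\xi\|\le2^{-j}$. Let $\Delta_n(f)=n^{-1/2}\sum_{i\le n}f(X_i)$, and let $\xi_{n,j}$ be $\xi_j$ evaluated at the variables $\Delta_n(e_i)$. By the central limit theorem, $\lim_nE_P\|\xi_{n,i}-\xi_{n,j}\|\le2^{-i}+2^{-j}$. Hence we can let $j_n\to\infty$ so slowly that, for large $n$,

$$E_P\|\xi_{n,i}-\xi_{n,j_n}\|\le3\cdot2^{-i}\qquad\text{for all } i\le j_n.$$

Then, for each $g$, the vector $(\xi_{n,j_n},\Delta_n(\tilde\kappa),\Delta_n(g))$ converges in law under $P$ to $(\xi(V),V(\tilde\kappa),V(g))$ under $Q_0$. Take

$$T_n=\kappa(P)+n^{-1/2}\big(\Delta_n(\tilde\kappa)+\xi_{n,j_n}\big).$$

The assertion follows from local asymptotic normality, Le Cam's third lemma and (2.2). □

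**LEMMA 4.3.** *Let $l$ satisfy (2.6), let $S=K_l\ne\{0\}$, and put $\ell(z)=l(Dz)$ for $z\in S$. If $Z\sim N_S(1)$, then $\Sigma=E[\ell(Z)(ZZ'-I)]$ is positive definite.*

**PROOF.** For a unit vector $u\in S$, let $f_c(t)=\Pr(\ell(Z)\le c\mid\langle u,Z\rangle=t)$. Then

$$u'\Sigma u=\int_0^\infty E\big[f_c(\langle u,Z\rangle)(1-\langle u,Z\rangle^2)\big]\,dc.$$

The function $f_c$ is even and log-concave, hence nonincreasing in $|t|$. The integrand is therefore nonnegative, and it is positive unless $f_c$ is almost everywhere constant.

By the definition of $K_l$, there is a $t_0>0$ with $\ell(t_0u)>0$. Let $0<c<\ell(t_0u)$. Continuity at zero makes $f_c$ positive near zero. If $f_c$ did not tend to zero at infinity, the set $\{\ell\le c\}$ would contain points $t_nu+z_n$ with $t_n\to\infty$ and $z_n$ bounded. Being closed and convex and containing zero, it would then contain $t_0u$, which is false. So the integrand is positive for these $c$. □

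**PROOF OF THEOREM 2.3.** Put $S=K_l$; the case $S=\{0\}$ is trivial. Each set $\{u\in K:l(Du)\le c\}$ is closed and convex and contains $K\ominus S$, so it is invariant under translation by this subspace. Thus

$$l(Du)=\ell(\Pi_Su),\qquad u\in K. \tag{4.7}$$

In particular $\int l\,dN_{0,J}=\int l\,dN_{0,J_S}=\int\ell\gamma$, where $\gamma$ is the standard normal density on $S$. The "if" part follows from Theorem 2.2.

Suppose that $d(S)<\dim S$. Then there are a radius $r$ and a test $\varphi$ such that $\beta(h)=E_h\varphi$ satisfies $E\beta(h+U)\le\frac14$ for all $h$, where $U$ is uniform on $B_r$. Define the bounded $S$-valued functions

$$\Phi(v)=-\int_0^1E[U\varphi(v+tU)]\,dt,\qquad f(h)=E_h\Phi(V).$$

The derivatives of $f$ along $S$ of each order are bounded, uniformly on $H$. Writing $\partial f$ for its Jacobian matrix along $S$, we have

$$\operatorname{tr}\partial f(g)=-\int_0^1E\langle U,\nabla_S\beta(g+tU)\rangle\,dt=\beta(g)-E\beta(g+U)\ge\tfrac14,\qquad g\in T(P). \tag{4.8}$$

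Write $V=(X,Y)$, where $X=V_S$ and $Y$ consists of the coordinates orthogonal to $S$. Let $(W_1,W_2)$ have law $Q_0$. For $0<\lambda<1$ put

$$\Psi(x,y)=\Sigma^{-1}E\,\Phi\big(\lambda x+W_1,\ \lambda y+\sqrt{1-\lambda^2}\,W_2\big).$$

This function and its derivatives in $x$ are bounded. With $\theta=\Pi_Sg$, it satisfies

$$E_g\Psi(\theta+z,Y)=\Sigma^{-1}f(\lambda g+\lambda z),\qquad z\in S. \tag{4.9}$$

For small $\varepsilon>0$, the map $x\mapsto x+\varepsilon\Psi(x,y)$ is a diffeomorphism of $S$ for every $y$. Define $\tau$ by $X=\tau+\varepsilon\Psi(\tau,Y)$. It is measurable, as a limit of fixed point iterations, and $\tau-X$ is bounded. Since $X$ and $Y$ are independent, a change of variables gives

$$E_g\ell(\tau-\theta)=\int\ell(z)\,E_g\Big[\gamma\big(z+\varepsilon\Psi(\theta+z,Y)\big)\det\big(I+\varepsilon\,\partial\Psi(\theta+z,Y)\big)\Big]dz.$$

The second derivative in $\varepsilon$ of the expression in brackets is bounded by $Ce^{C\|z\|}\gamma(z)$. This is integrable against $\ell$, by (2.6). Hence, using (4.9),

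$$E_g\ell(\tau-\theta)=\int\ell\gamma+\varepsilon\,a_\lambda(g)+O(\varepsilon^2) \tag{4.10}$$

uniformly in $g$, where

$$a_\lambda(g)=\int\ell(z)\gamma(z)\Big[\lambda\operatorname{tr}\big(\Sigma^{-1}\partial f(\lambda g+\lambda z)\big)-\big\langle z,\Sigma^{-1}f(\lambda g+\lambda z)\big\rangle\Big]dz.$$

Expand $f$ and $\partial f$ around $\lambda g$. Because $\int z\,\ell\gamma=0$ and $\int(I-zz')\ell\gamma=-\Sigma$, we obtain

$$a_\lambda(g)=-\lambda\operatorname{tr}\partial f(\lambda g)+O(\lambda^2),$$

again uniformly in $g$. For $g\in T(P)$ the point $\lambda g$ also lies in $T(P)$. By (4.8) we can therefore fix $\lambda$ so that $a_\lambda\le-\lambda/8$ on $T(P)$. For small $\varepsilon$, (4.10) then gives

$$\sup_{g\in T(P)}E_g\ell(\tau-\theta)\le\int\ell\gamma-\varepsilon\lambda/16.$$

Apply Lemma 4.2 with $\xi=D(\tau-X)$. By (4.7), the resulting sequence has $\int l\,dL_g=E_g\ell(\tau-\theta)$. Thus $R(l)<\int l\,dN_{0,J}$. □

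**PROOF OF THEOREM 2.4.** The test $\varphi=1$ gives $d(S)\le m$, and the choice $h=0$ gives $d_0(S)\ge0$. If $\operatorname{dist}(h,T(P))\le1$, the Neyman–Pearson lemma shows that every test has $E_h\varphi\ge\Pr(N(0,1)\le-1)$. Hence $v(r)$ is at least a constant times $v_0(r)$. This proves the inequalities in (i).

The maximum of tests for the members of a union is a test for the union. So $v(r)$ lies between the maximum and the sum of the corresponding quantities for the members, which proves (ii). The same holds for $v_0$.

For (iii) it now suffices to treat $T(P)=A+C$. Let $\Pi$ be the projection onto $C^\perp$, and put $F=\Pi(\operatorname{lin}A+S)$. For a sufficiently large $b$, the indicator of $\{\operatorname{dist}(V_F,\Pi A)\le b\}$ is a test. By Fubini's theorem,

$$v(r)\le\sup_{y\in F}\operatorname{vol}(U_y),\qquad U_y=\{u\in B_r:\operatorname{dist}(y+\Pi u,\Pi A)\le b\}.$$

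Choose a finite 1-net $\{u_i\}$ in $U_y$. Since $C-C$ is dense in the closed span of $C$, there are $a_i\in A$ and $c_i,c_i'\in C$ with

$$\|y+u_i-a_i-c_i+c_i'\|\le b+1.$$

Put $h=y+\sum_ic_i'$. Convexity of $C$ gives $\operatorname{dist}(h+u,T(P))\le b+2$ for all $u\in U_y$. After division by $b+2$, we get

$$\operatorname{vol}(U_y)\le(b+2)^mv_0(r).$$

This proves (iii). If $T(P)$ is convex, take $A=\{0\}$. Then $\Pi=0$ and $U_0=B_r$, so the same inequality gives $d_0(S)=m$.

In (iv), compactness of the unit sphere of $S$ gives a $c>0$ such that $\operatorname{dist}(\Lambda u,\Lambda T(P)-\Lambda T(P))\ge c\|u\|$ on $S$. Put $F=(\ker\Lambda)^\perp$. For large $b$, the indicator of $\{\operatorname{dist}(\Lambda V_F,\Lambda T(P))\le b\}$ is a test. For each value of $V$, the accepted shifts $u\in S$ form a set of diameter at most $2b/c$. Thus $v(r)$ is bounded. □

**LEMMA 4.4.** *Let $\Gamma_t=\Gamma_0+t\dot\Gamma+o(t)$, $t\downarrow0$, be nonnegative definite Hermitian matrices of rank at most $s$, and let $\Gamma_0$ have rank $s_0$. Then the compression of $\dot\Gamma$ to $\ker\Gamma_0$ is nonnegative definite and has rank at most $s-s_0$.*

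**PROOF.** For small $t$, the block of $\Gamma_t$ on the range of $\Gamma_0$ is invertible. Its Schur complement is nonnegative definite and has rank at most $s-s_0$. Divided by $t$, it converges to the stated compression. □

In the remaining proofs we use that, for bounded $f$, the map $t\mapsto\int f\,dP_t$ has derivative $\langle f,g\rangle$ at zero along every path (2.1).

**PROOF OF THEOREM 3.1.** Put $j=s-s_0$ and $p=p_\eta$. Let $\mu$ be a finite positive measure on $(0,\infty)$ with at most $j$ atoms and moments $m_x(\mu)$, and let $d\nu=e^zd\mu$. The path $(1-t|\nu|)\eta+t\nu$ stays in the model. Its score $g(\mu)$ is the centered version of

$$x\mapsto m_x(\mu)/(x!\,p(x)).$$

This function is square integrable, since $p(x)\ge cz_1^x/x!$ for any atom $z_1$ of $\eta$ and some $c>0$. By completeness of the Poisson family, these scores span a dense subspace of the mean zero functions. So $\tilde\kappa=1_{\{a\}}-p(a)$, and the empirical frequency has $L_g=N_{0,J}$ for all $g$. By Theorem 2.3, it is LAM exactly when $d(K)=1$.

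Let $a<2j$, and fix $\mu_0$ with $j$ distinct atoms in $(0,1)$. The map from weights and atoms to $(m_0,\dots,m_{2j-1})$ has nonsingular derivative at $\mu_0$, because a nonzero polynomial of degree less than $2j$ cannot have $j$ double zeros. Hence, for some $b_0>0$, there are $j$-atomic measures $\mu_b$ on $(0,1)$, $|b|\le b_0$, of bounded mass, with

$$m_x(\mu_b)=m_x(\mu_0)+b\,1\{x=a\},\qquad x<2j.$$

Let $\mu_b^\varepsilon$ be the image of $\mu_b$ under $z\mapsto\varepsilon z$. For $x\ge2j$ we have $\varepsilon^{-a}m_x(\mu_b^\varepsilon)=O(\varepsilon)$, uniformly in $x$ and $b$. Since $\sum_x1/(x!^2p(x))<\infty$, it follows that

$$\varepsilon^{-a}\big(g(\mu_b^\varepsilon)-g(\mu_0^\varepsilon)\big)\to\frac{b\,\tilde\kappa}{a!\,p(a)}\qquad\text{in }L_2(P)$$

as $\varepsilon\to0$, uniformly in $b$. Multiplying by a large constant and then taking $\varepsilon$ small, we find for each $r$ an $h$ such that all of $h+B_r$ is within distance 1 of $T(P)$. Thus $d(K)=d_0(K)=1$.

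For the converse, associate with a distribution $Q$ the matrix

$$\Gamma(Q)=\big((x+y)!\,Q\{x+y\}\big)_{0\le x,y\le s_0+a}.$$

View it as a bilinear form on polynomials of degree at most $s_0+a$. For a mixture with mixing distribution $\eta'$, this form is $\int q_1q_2e^{-z}d\eta'$. It is therefore nonnegative definite, of rank at most $s$ on the model. At $P$ its rank is $s_0$, and its kernel has the basis $q_0,zq_0,\dots,z^aq_0$, where $q_0$ is the monic polynomial whose zeros are the atoms of $\eta$.

Let $\Lambda g$ be the derivative of $\Gamma$ in the direction $g$, restricted to this kernel. It defines a continuous linear map on $H$. By Lemma 4.4, $\Lambda g$ has rank at most $j$ for $g\in T(P)$.

We have $\langle\tilde\kappa,1_{\{x\}}\rangle=p(a)(1\{x=a\}-p(x))$. So the $(x,y)$ entry of $\Lambda\tilde\kappa$ is $a!\,p(a)$ times the coefficient of $z^a$ in $z^{x+y}q_0^2$. This is zero for $x+y>a$, and is nonzero for $x+y=a$ since $q_0(0)\ne0$. Hence $\Lambda\tilde\kappa$ has rank $a+1$. If $a\ge2j$, it is not a limit of differences of matrices of rank at most $j$. Theorem 2.4(iv) gives $d(K)=0$.

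Finally, the image under $\Lambda$ of a convex subcone has nonempty interior in its linear span. All minors of order $j+1$ therefore vanish on that span. For $a\ge j$, the spans of the convex subcones thus stay at a fixed positive distance from $\tilde\kappa$. This proves the remark following the theorem. □

**PROOF OF THEOREM 3.2.** The variables $U=(X-Y)/\sqrt2$ and $W=(X+Y)/\sqrt2$ are independent. After rescaling $z$, their laws are $N(0,\theta)$ and $\eta*N(0,\theta)$. Put $\tilde\kappa=U^2-\theta$ and $J=2\theta^2$.

Along any path (2.1), $\theta_t$ is differentiable at zero, because $E\cos U=e^{-\theta/2}$. Differentiating expectations of bounded functions of $U$ gives $E(g\mid U)=\dot\theta\tilde\kappa/J$, so that $\dot\theta=\langle\tilde\kappa,g\rangle$.

Adding one atom to $\eta$ produces scores that span a dense subspace of the mean zero functions of $W$, by completeness of the normal location family. The score for $\theta$ is $\tilde\kappa/J$ plus such a function. Hence $\tilde\kappa\in H$, and the given estimator is LAM exactly when $d(K)=1$.

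Let $s\ge2s_0$. Take $\theta_t=\theta-t$, and let $\eta_t$ be the convolution of $\eta$ with the uniform law on $\{\pm\sqrt t\}$. The convolution of $N(0,\theta-t)$ with this two-point law has density

$$\Big(\frac\theta{\theta-t}\Big)^{1/2}\exp\Big(\frac{w^2}{2\theta}-\frac{w^2+t}{2(\theta-t)}\Big)\cosh\frac{w\sqrt t}{\theta-t}$$

relative to $N(0,\theta)$. Its logarithm is $O(t^2(1+w^4))$, uniformly in $w$. So the Hellinger distance between these two laws is $O(t^2)$, and this remains true after convolution with $\eta$. The score of the path is therefore that of $U$ alone, namely $-\tilde\kappa/J$. Thus $T(P)$ contains a half-line of $K$, and $d(K)=1$.

Let $s<2s_0$. Choose $\omega>0$ such that $e^{i\omega z}$ takes distinct values at the atoms of $\eta$. Define the functional

$$\Gamma_{ab}=e^{\theta(a-b)^2\omega^2/2}\,E\,e^{i(a-b)\omega W}=\int e^{i(a-b)\omega z}\,d\eta(z),\qquad 0\le a,b\le s.$$

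For $c\in\mathbb C^{s+1}$ and $q_c(z)=\sum_a\bar c_ae^{ia\omega z}$, we have $c^*\Gamma c=\int|q_c|^2d\eta$. The matrix $\Gamma$ is nonnegative definite, has rank at most $s$ on the model, and has rank $s_0$ at $P$. Its derivative along a path is a continuous linear function of the score. Let $\Lambda g$ be the compression of this derivative to the kernel of $\Gamma$ at $P$.

By Lemma 4.4, $\Lambda g$ is nonnegative definite and singular for $g\in T(P)$. A difference of two such matrices cannot be negative definite, and neither can a limit of such differences. But $\tilde\kappa$ is orthogonal to all functions of $W$, so for $c$ in the kernel

$$c^*(\Lambda\tilde\kappa)c=-\frac J2\int(|q_c|^2)''\,d\eta=-J\int|q_c'|^2\,d\eta.$$

This vanishes only if the polynomial $\sum_a\bar c_a\zeta^a$ has $s_0$ distinct double zeros. Since its degree is at most $s<2s_0$, that forces $c=0$. Thus $\Lambda\tilde\kappa$ is negative definite, and Theorem 2.4(iv) gives $d(K)=0$. □
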